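# Generalized Moment Problems in the Newsvendor Model: a Two-Tangent Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributionally robust newsvendor model requires the largest value of $\mathbb E[(X-q)_+]$ over nonnegative demands with prescribed moments. Guo, He, Jiang, and Wang (2022) determined this value when the mean is given together with either a $t$-th moment or an exponential moment. We give one short proof of both theorems. A convex function lies above the maximum of two of its tangents, so a feasible two-point distribution is optimal whenever the tangents at its atoms meet at abscissa $q$. Rotating a chord supplies the required distribution. The argument uses only convexity and the intermediate value theorem, and it also shows that the optimal distributions and the roots in the two theorems are unique. We further give a short proof of their upper partial moment theorem, with two corrections to its statement.

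*Key words:* generalized moment problem, newsvendor, convexity, two-point distribution

## 1. Introduction

A generalized moment problem asks for the extreme value of an expectation when finitely many other expectations are known. In inventory control, the objective is the expected shortage $\mathbb E[(X-q)_+]$ at an order quantity $q$. Scarf (1958) solved this problem given the mean and variance. Das et al. (2021) replaced the variance by a $t$-th moment, and obtained the exact value for small $q$ and bounds for large $q$.

Guo et al. (2022) found the value for every $q>0$, both for the $t$-th moment and for the exponential moment. These are their two main theorems, Theorems 2 and 4. Their primal-dual framework locates the optimal support, eliminates variables by determinants, and verifies the resulting primal and dual solutions. For large $q$, the answer involves a root of a nonlinear equation, whose existence needs a further sign analysis. These steps are carried out separately for the two problems, in eleven lemmas and two propositions.

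### 1.1. Our Contributions

We prove both theorems in full, including the existence of the roots and the assertion that any root in the stated interval gives the optimal value.

1. **One argument covers both problems.** Optimality follows from a one-line inequality (Lemma 1), and existence from the intermediate value theorem (Lemma 2). We use no duality theorem, no reduction to finitely supported distributions, and no optimization over two-point distributions.
2. **The nonlinear equations need no sign analysis.** Each says that three points are collinear. One identity per problem converts the general solution into the formula of Guo et al.
3. **The conclusion is stronger.** It holds for every strictly convex, continuously differentiable moment function of superlinear growth, and it includes uniqueness.

For completeness, we also prove the other two theorems of Guo et al. Their general optimality condition already has a short standard proof, which we recall without claiming a simplification. Their upper partial moment theorem, after two necessary corrections, follows from two variance inequalities.

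### 1.2. Related Literature

Bounding an expectation by a pointwise inequality that is tight on a candidate support is classical; see Smith (1995) and Bertsimas and Popescu (2005), and Kemperman (1968) for the geometric viewpoint. For the mean-variance problem, short proofs were given by Bowers (1969) and Gallego and Moon (1993).

Our key inequality is of this kind. After rearrangement, it gives the same dual solution that Guo et al. compute in their Lemmas 6 and 16. The simplification lies in reading it as a maximum of two tangents, which removes both its computation and its verification.

The closest work for general moment functions is Kleer et al. (2024), who treat a convex dispersion measure on the whole real line. They reduce the problem to two-point distributions by conditioning and Jensen's inequality, and then optimize over that family. The first assertion of our Lemma 2 is a half-line version of their Proposition 2.3. Lemma 1 replaces both the reduction and the subsequent optimization.

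The upper partial moment problem comes from Han et al. (2014). Elementary bounds on the variance of $(X-q)_+$ are familiar in actuarial science (see, e.g., Hürlimann 1993). The estimates in Section 4 are close to those that Natarajan et al. (2018, proof of Proposition 2.1) apply to the positive and negative parts of a centered demand.

### 1.3. Outline and Notations

Section 2 solves the problem for a general convex moment. Sections 3 and 5 specialize the solution to the $t$-th and exponential moments. Section 4, which is independent of the others, treats the upper partial moment. Theorems 2–4 are numbered as in Guo et al. (2022).

We write $x_+=\max\{x,0\}$ and call a random variable *feasible* if it satisfies the constraints of the problem at hand. The order quantity $q$ is positive; at $q=0$ the objective is simply the prescribed mean.

## 2. The Two-Tangent Argument for a Convex Moment

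### 2.1. Problem formulation and main result

Let $\varphi:[0,\infty)\to\mathbb R$ have a continuous, strictly increasing derivative with $\varphi'(x)\to\infty$ as $x\to\infty$. Given $m>0$ and $M>\varphi(m)$, consider

$$
\max\big\{\mathbb E[(X-q)_+]:\ X\ge0,\ \mathbb E[X]=m,\ \mathbb E[\varphi(X)]=M\big\}. \tag{MP}
$$

Let $T_y(x)=\varphi(y)+\varphi'(y)(x-y)$ be the tangent at $y$. By strict convexity, $T_y(x)\le\varphi(x)$, with equality only at $x=y$. In particular,

$$
T_y(m)<M\qquad\text{for all }y\ge0. \tag{1}
$$

For $0\le u<v$, the affine function $T_v-T_u$ is negative at $u$ and positive at $v$. The two tangents therefore meet at an abscissa $\tau(u,v)\in(u,v)$, and

$$
T_v(x)-T_u(x)=\big(\varphi'(v)-\varphi'(u)\big)\big(x-\tau(u,v)\big). \tag{2}
$$

Call a pair $0\le u<v$ a *chord* if the line $L$ through $(u,\varphi(u))$ and $(v,\varphi(v))$ passes through $(m,M)$. Since $L>\varphi$ only on $(u,v)$, every chord has $u<m<v$. Let $Y_{u,v}$ equal $v$ with probability $\frac{m-u}{v-u}$ and $u$ otherwise. It has mean $m$, and it is feasible because

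$$
\mathbb E[\varphi(Y_{u,v})]=\mathbb E[L(Y_{u,v})]=L(m)=M.
$$

**Theorem 1.** *There is exactly one chord of the form $(0,v_0)$. Put $q_0=\tau(0,v_0)$.*

*i) If $0<q\le q_0$, then $Y_{0,v_0}$ is optimal for (MP), with value $m(1-q/v_0)$.*

*ii) If $q>q_0$, then exactly one chord $(u,v)$ satisfies $\tau(u,v)=q$. It has $u>0$, and $Y_{u,v}$ is optimal for (MP), with value $\frac{(v-q)(m-u)}{v-u}$.*

*In both cases the optimal distribution is unique.*

### 2.2. Proof of Theorem 1

**Lemma 1 (Two tangents).** *If a chord $(u,v)$ satisfies $\tau(u,v)=q$, then the distribution of $Y_{u,v}$ is the unique optimal solution of (MP).*

*Proof.* By (2), for all $x\ge0$,

$$
\varphi(x)\ \ge\ \max\{T_u(x),T_v(x)\}\ =\ T_u(x)+\big(\varphi'(v)-\varphi'(u)\big)(x-q)_+,
$$

with equality exactly at $x=u$ and $x=v$. Hence every feasible $X$ satisfies

$$
\mathbb E[(X-q)_+]\le\frac{M-T_u(m)}{\varphi'(v)-\varphi'(u)},
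$$

with equality if and only if $X\in\{u,v\}$ almost surely. The only such feasible distribution is that of $Y_{u,v}$. $\square$

**Lemma 2 (Rotating the chord).** *Every $u\in[0,m)$ is the left end of exactly one chord $(u,v(u))$. If $q>\tau(0,v(0))$, then $\tau(u,v(u))=q$ for some $u\in(0,m)$.*

*Proof.* For $y\ne m$, let $s(y)$ be the slope of the line from $(m,M)$ to $(y,\varphi(y))$. Using (1),

$$
s(y)=\frac{\varphi(y)-M}{y-m},\qquad s'(y)=\frac{M-T_y(m)}{(y-m)^2}>0 .
$$

Moreover, $s(y)\to-\infty$ as $y\downarrow m$, while $s(y)\to+\infty$ both as $y\uparrow m$ and as $y\to\infty$. Thus $s$ maps $(m,\infty)$ homeomorphically onto $\mathbb R$. A pair $u<m<v$ is a chord exactly when $s(u)=s(v)$. So $v(u)$ exists, is unique and continuous, and tends to infinity as $u\uparrow m$.

The continuous function $u\mapsto T_{v(u)}(q)-T_u(q)$ is positive at $u=0$, by (2). It tends to $-\infty$ as $u\uparrow m$, because $T_u(q)$ stays bounded and

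$$
T_v(q)=T_v(q+1)-\varphi'(v)\le\varphi(q+1)-\varphi'(v).
$$

It therefore vanishes at some $u\in(0,m)$, where $\tau(u,v(u))=q$. $\square$

*Proof of Theorem 1.* Lemma 2 gives $v_0=v(0)$ and a chord as in ii). Lemma 1 shows that its distribution is the unique optimum, so the chord is unique too.

For i), put $\lambda=q/q_0\in(0,1]$. Since $x-q=(1-\lambda)x+\lambda(x-q_0)$, we have

$$
(x-q)_+\le(1-\lambda)x+\lambda(x-q_0)_+\qquad(x\ge0),
$$

with equality at $x=0$ and $x=v_0$. By Lemma 1 applied at $q_0$, the expectation of the right side is maximized by the distribution of $Y_{0,v_0}$ alone. Hence so is that of the left side.

The stated values are the expected shortages of the two-point distributions. $\square$

### 2.3. Relation to the primal-dual optimality condition

The framework of Guo et al. starts from a general criterion, which we record although we do not use it. The primal problem maximizes $\mathbb E[g(X)]$ over distributions on $\Omega\subseteq\mathbb R$ with $\mathbb E[h_i(X)]=m_i$ for $i=0,\dots,n$, where $h_0=m_0=1$. The dual minimizes $\sum_i z_im_i$ subject to $H:=\sum_i z_ih_i-g\ge0$ on $\Omega$.

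**Proposition 1 (Guo et al. 2022, Theorem 1).** *Suppose that the two optimal values agree. A distribution with masses $p_j>0$ at $x_1,\dots,x_K$ and a vector $\mathbf z$ are both optimal if and only if both are feasible, $H(x_j)=0$ for all $j$, and $H'(x_j)=0$ at every $x_j$ interior to $\Omega$ where $H$ is differentiable.*

*Proof.* For a feasible pair, the dual objective exceeds the primal objective by $\sum_jp_jH(x_j)$. The pair is therefore optimal exactly when every $H(x_j)$ vanishes. The derivative condition then holds automatically, since a zero of $H\ge0$ is a minimum. $\square$

## 3. The 1st and $t$-th moment problem

### 3.1. Problem formulation and main results

Take $\varphi(x)=x^t$ with $t>1$. After rescaling $X$ and $q$, we may assume that $m=1$. We write $M=M_t$.

**Theorem 2.** *Let $M_t>1$. The optimal value of (MP) is*

$$
\begin{cases}
1-qM_t^{-1/(t-1)}, & \text{if } 0<q\le\frac{t-1}{t}M_t^{1/(t-1)},\\[4pt]
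\dfrac{(v-q)(1-u)}{v-u}, & \text{if } q>\frac{t-1}{t}M_t^{1/(t-1)}.
\end{cases}
$$

*In the second case, $u=U(v)$ and $v$ is any root of $\Theta$ in $I=\big(\max\{M_t^{1/(t-1)},q\},\frac{tq}{t-1}\big)$, where*

$$
U(y)=\frac{tq}{t-1}\,\frac{y^{t-1}-M_t}{y^t-M_t},\qquad
\Theta(y)=\frac{y^t-M_t}{y-1}\big(1-U(y)\big)+U(y)^t-M_t .
$$

*Such a root exists and is unique.*

### 3.2. Proof of Theorem 2

Here $T_y(x)=ty^{t-1}x-(t-1)y^t$, so

$$
\tau(u,v)=\frac{t-1}{t}\,\frac{v^t-u^t}{v^{t-1}-u^{t-1}} .
$$

**3.2.1. The support $\{0,v\}$.** The chord $(0,v_0)$ lies on the line $x\mapsto M_tx$. Thus $v_0=M_t^{1/(t-1)}$ and $q_0=\frac{t-1}{t}v_0$, and the first case is Theorem 1 i).

**3.2.2. The support $\{u,v\}$ with $u>0$.** Let $q>q_0$. By its definition, $\Theta(y)=0$ says that $(U(y),U(y)^t)$ lies on the line through $(1,M_t)$ and $(y,y^t)$.

For any chord $(u,v)$, write $Y=Y_{u,v}$ and $p=\mathbb P(Y=u)>0$. The moment constraints give

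$$
\begin{aligned}
v^t-M_t&=\mathbb E[v^t-Y^t]=p\,(v^t-u^t),\\
v^{t-1}-M_t&=\mathbb E[Y(v^{t-1}-Y^{t-1})]=p\,u\,(v^{t-1}-u^{t-1}).
\end{aligned} \tag{3}
$$

Dividing the second line by the first yields

$$
U(v)=\frac{q}{\tau(u,v)}\,u . \tag{4}
$$

First take the chord of Theorem 1 ii). By (4), $U(v)=u$, so $\Theta(v)=0$. We have $v>\tau(u,v)=q$, and $v^{t-1}>M_t$ by (3). Also $v<\frac{tq}{t-1}$, because

$$
v^{t-1}\big(tq-(t-1)v\big)=T_v(q)=T_u(q)>T_u(u)>0.
$$

Hence $v$ is a root in $I$.

Conversely, let $v\in I$ be any root and put $u=U(v)$. Since $v^t>v^{t-1}>M_t$, we have $u>0$, and (1) gives

$$
q-u=\frac{q\,\big(M_t-T_v(1)\big)}{(t-1)(v^t-M_t)}>0 .
$$

Thus $0<u<q<v$, and $\Theta(v)=0$ says that $(u,v)$ is a chord. Now (4) forces $\tau(u,v)=q$. So $(u,v)$ is the unique chord of Theorem 1 ii), which gives the stated value. $\square$

## 4. The upper partial moment problem

### 4.1. Problem formulation and main results

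With the order quantity scaled to $1$, the problem is

$$
\min\big\{\operatorname{Var}[(X-1)_+]:\ X\ge0,\ \mathbb E[X]=M_1,\ \mathbb E[X^2]=\gamma M_1^2,\ \mathbb E[(X-1)_+]=M_+\big\}. \tag{5}
$$

Define

$$
\begin{aligned}
\kappa&=\sqrt{(\gamma-1)\big[(\gamma-1)M_1^2+4M_+(M_1-1)-4M_+^2\big]},\\
Z_1&=M_1(\gamma M_1-1)-M_+-M_+^2,\\
Z_2&=\tfrac12\Big(2M_+(M_1-1)+M_1\big((\gamma-1)M_1-\kappa\big)\Big)-M_+^2 .
\end{aligned}
$$

**Theorem 3.** *Let $\gamma>1$ and $M_+>0$, and suppose that (5) is feasible. Its optimal value is $Z_1$ if $M_1\ge\frac1\gamma+M_+$, and $Z_2$ otherwise.*

This statement corrects Theorem 3 of Guo et al. in two places. First, their second formula omits the term $-M_+^2$, which does appear in their Lemma 9. Second, they assign the boundary $M_1=\frac1\gamma+M_+$ to the second case, and this can fail. For $\gamma=M_1=2$ and $M_+=\frac32$, the uniform distribution on $\{0,4\}$ is feasible and the optimal value is $Z_1=\frac94$, whereas $Z_2=\frac14$.

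### 4.2. Proof of Theorem 3

Put $a=M_+$, $r=M_1-M_+$, $b=1-r$, and $D=(\gamma-1)M_1^2-2ab$.

**4.2.1. Two lower bounds.** For feasible $X$, let $A=(X-1)_+$ and $B=(1-X)_+$. Then $X=1+A-B$ and $AB=0$. Hence $\mathbb E[A]=a$, $\mathbb E[B]=b\ge0$, and $\operatorname{Cov}(A,B)=-ab$. It follows that

$$
\operatorname{Var}A+\operatorname{Var}B=D,\qquad \operatorname{Var}B\le br,\qquad \operatorname{Var}A\cdot\operatorname{Var}B\ge a^2b^2,
$$

where the inequalities come from $0\le B\le1$ and from Cauchy–Schwarz, respectively.

The first inequality gives $\operatorname{Var}A\ge D-br=Z_1$. The second places both variances between the roots $w_-\le w_+$ of

$$
f(w)=w(D-w)-a^2b^2 .
$$

In particular, these roots are real. They equal $(D\pm M_1\kappa)/2$, so $\operatorname{Var}A\ge w_-=Z_2$.

**4.2.2. Attainment when $\gamma r\ge1$.** Choose $W\ge0$ with mean $a/r$ and variance $M_1^2(\gamma r-1)/r^2$; a multiple of a Bernoulli variable will do. Let $X$ be the mixture of $0$, with weight $b$, and $1+W$, with weight $r$. Then $X$ is feasible and $B\in\{0,1\}$. Thus $\operatorname{Var}B=br$ and $\operatorname{Var}A=Z_1$.

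**4.2.3. Attainment when $\gamma r<1$.** Now $b>0$, so $w_->0$. Using $a+r=M_1$, we obtain

$$
f(br)=b\big[r(\gamma-1)M_1^2-b(a+r)^2\big]=bM_1^2(\gamma r-1)<0 .
$$

Any feasible $X$ shows that $br\ge\operatorname{Var}B\ge w_-$. Hence $br>w_+$.

Choose $p\in(0,1)$ with $a^2(1-p)/p=w_-$. Let $X$ equal $1+a/p$ with probability $p$ and $1-b/(1-p)$ otherwise. Its parts $A$ and $B$ have means $a$ and $b$, and variances $w_-$ and $a^2b^2/w_-=w_+$. These variances sum to $D$, so $X$ has the required moments. Finally,

$$
\frac{b^2}{1-p}=w_++b^2<br+b^2=b,
$$

which gives $X>0$. Therefore $Z_2$ is attained. $\square$

## 5. The 1st and exponential moment problem

### 5.1. Problem formulation and main results

A constraint on $\mathbb E[e^{tX}]$ with $t>0$ reduces to $t=1$ by rescaling. We therefore take $\varphi(x)=e^x$, $m=M_1>0$, and $M=M_e$. Recall that if $we^w=z$ has two real solutions, the smaller one is the Lambert value $W_{-1}(z)$.

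**Theorem 4.** *Let $M_e>e^{M_1}$, and put $c=\frac{M_1}{M_e-1}$ and $v_1=-W_{-1}(-ce^{-c})-c$. The optimal value of (MP) is*

$$
\begin{cases}
M_1(1-q/v_1), & \text{if } 0<q\le v_1+c-1,\\[4pt]
\dfrac{(v_2-q)(M_1-u)}{v_2-u}, & \text{if } q>v_1+c-1.
\end{cases}
$$

*In the second case, $v_2=V(u)$ and $u$ is any root of $\Phi$ in $J=(0,\min\{M_1,q\})$, where*

$$
V(y)=q+1-e^y\frac{M_1-y}{M_e-e^y},\qquad
\Phi(y)=\frac{M_e-e^y}{M_1-y}(q+1-M_1)-e^y-e^{V(y)}+M_e .
$$

*Such a root exists and is unique.*

### 5.2. Proof of Theorem 4

Here $T_y(x)=e^y(x-y+1)$. For any chord $(u,v)$, computing its slope in two ways gives

$$
\tau(u,v)=v-1+e^u\frac{v-u}{e^v-e^u}=v-1+e^u\frac{M_1-u}{M_e-e^u}=q+v-V(u). \tag{6}
$$

**5.2.1. The support $\{0,v\}$.** The chord $(0,v_0)$ satisfies $e^{v_0}=1+v_0/c$, or equivalently $(v_0+c)e^{-(v_0+c)}=ce^{-c}$. Thus $-(v_0+c)<-c$ are the two real solutions of $we^w=-ce^{-c}$, and so $v_0=v_1$. By (6), $q_0=v_1+c-1$, and the first case is Theorem 1 i).

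**5.2.2. The support $\{u,v\}$ with $u>0$.** Let $q>q_0$. Since

$$
\Phi(y)=M_e+\frac{M_e-e^y}{M_1-y}\big(V(y)-M_1\big)-e^{V(y)},
$$

the equation $\Phi(y)=0$ says that $(V(y),e^{V(y)})$ lies on the line through $(M_1,M_e)$ and $(y,e^y)$.

The chord of Theorem 1 ii) has $u\in J$, and $V(u)=v$ by (6). Hence $u$ is a root.

Conversely, let $u\in J$ be any root and put $v=V(u)$. By (1),

$$
v-q=\frac{M_e-T_u(M_1)}{M_e-e^u}>0 .
$$

Thus $u<q<v$, and $\Phi(u)=0$ says that $(u,v)$ is a chord. Now (6) forces $\tau(u,v)=q$. So $(u,v)$ is the unique chord of Theorem 1 ii), which gives the stated value. $\square$

## 6. Conclusion

The $t$-th and exponential moment problems have the same solution. One rotates a chord about the point $(m,M)$ until the tangents at its ends meet at abscissa $q$, or stops if its left end reaches $0$ first. The thresholds and nonlinear equations of Guo et al. (2022) are this description written in coordinates. The argument relies on an objective with one kink and on a single convex moment besides the mean. Whether an equally short argument handles several moment constraints is left for future work.
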